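\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bar A}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\LARGE\bf Rank, Depth and the Steering Capacity\\ of Transformer Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many prompts can be steered independently by low-rank edits of the attention output matrices of a frozen pre-norm transformer. With one edit of rank $r$ per layer, $O(1+N/r+\log r)$ layers suffice to send $N$ prompts exactly to $N$ arbitrary directions in token space. The bound does not depend on the length of the prompts. It holds for causal and for full attention, for any number of heads, and with arbitrary feedforward networks in place. The frozen weights need only satisfy explicit nondegeneracy conditions, which hold almost surely. The depth is optimal up to an absolute constant. In particular, $10N+8$ rank-one edits are enough for $N$ prompts. For the attention-only post-norm model, in which a layer acts at consensus as a step of the power method, the analogous statement fails at every rank and depth.
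\end{abstract}

\section{Introduction}

A simple way of changing what a trained transformer does is to add a matrix of low rank to some of its weight matrices, leaving everything else frozen. Low-rank adaptation \cite{lora} learns such terms from data, while model editing \cite{rome} computes them in closed form. In both cases the same edited weights are applied to every prompt, although one normally wants different prompts to receive different answers.

A dynamical account of one such edit was given by Li and Altafini \cite{LA}. When a transformer is read as a dynamical system in the layer index \cite{GLPR,Alt}, its tokens tend to approach a consensus, at which the attention matrices become uniform \cite{Noci}. It is observed in \cite{LA} that a layer then resembles a step of the power method for the product $F_OF_V$ of its output and value matrices. Adding $\sigma w_rw_\ell^TF_V^{-1}$ to the last output matrix, with $\sigma$ large, creates a dominant eigenvector close to $w_r$, and the tokens are turned towards $\pm w_r$. The designer chooses the direction, but it is one direction for all prompts. The alignment is also approximate, its sign is left open, and the feedforward network (FFN) has to be compensated separately.

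In this paper we ask how far edits of this kind can go. Given $N$ prompts and a target direction for each of them, how many layers have to be edited, and at what rank, for every prompt to reach its own target? For the pre-norm architecture used in GPT2 \cite{gpt2}, with token dimension $d$ and edits of rank $r$, we show that the worst-case number of layers is, up to absolute constants,
\[
1+\frac Nr+\log \min\{N,d\}.
\]
The targets are arbitrary and are reached exactly. No smallness, symmetry or spectral condition is placed on the frozen weights. The term $N/r$ is necessary for every transformer, so beyond logarithmic depth the number of prompts that $T$ layers can steer is of order $rT$.

The proof turns consensus into a tool. The first two edits, both of rank one, bring all tokens close to a common direction, where every attention head is nearly uniform whatever its query and key matrices are. The differences between prompts survive at a smaller scale. Later edits read these differences, and use the layer normalization to divide them by one another. One such division serves a number of prompts proportional to $r$.

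The expressive power of low-rank adaptation was first studied by Zeng and Lee \cite{ZL}. For transformers without skip connections, they show that adapters of rank $d/2$ on all attention matrices, together with a few further updates, reproduce any target model of the same size. The capacity of adapters has also been measured empirically \cite{Tan}. Other results concern transformers whose weights are available to the designer. One attention layer memorizes a number of examples proportional to its number of heads \cite{Mahdavi,Dana}, and deep transformers memorize labels \cite{Kim} and interpolate sequences or measures \cite{AFZ,GRR}. Interpolation by deep self-attention networks that reuse fixed blocks is studied in \cite{MB}. To our knowledge, the optimal dependence on rank and depth was not known when a deep transformer is given and only its output matrices can be touched.

Several of our devices have precedents. The form of the edit and the uniformity of attention at consensus come from \cite{LA,Noci}. Large shifts are used to neutralize frozen nonlinearities in \cite{Giannou,ZL}. Updating one block of coordinates as a function of another is the idea of coupling layers \cite{NICE}, and undoing an auxiliary computation goes back to \cite{Bennett}.

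\section{Model formulation}

We keep the column-token notation of \cite{LA}. Let $d\ge3$, let $\varepsilon\ge0$, and write $\nu(z)=z/\sqrt{\|z\|^2+\varepsilon}$ for the normalization, with $\nu(0)=0$. A \emph{prompt} is a finite sequence of vectors $z_1(0),\dots,z_n(0)\in\R^d$. For $t=1,\dots,T$, the $t$-th layer is
\begin{equation}\label{eq:model}
\begin{split}
y_i(t)&=b_{V,t}+\sum_{h=1}^H\bar F_{V,t}^{(h)}\sum_jA^{(h)}_{t,ij}\,\nu\big(z_j(t-1)\big),\\
\tilde z_i(t)&=z_i(t-1)+(F_{O,t}+\Delta_t)\,y_i(t)+b_{O,t},\\
z_i(t)&=\tilde z_i(t)+\phi_t\big(\nu(\tilde z_i(t))\big).
\end{split}
\end{equation}
The matrix $\bar F^{(h)}_{V,t}\in\R^{d\times d}$ contains the $d/H$ rows of the value matrix of head $h$ and is zero elsewhere, and $F_{V,t}=\sum_h\bar F^{(h)}_{V,t}$. The attention coefficients $A^{(h)}_{t,ij}$ are the softmax of the scores
\[
\big\langle F^{(h)}_{Q,t}\nu(z_i)+b^{(h)}_{Q,t},\;F^{(h)}_{K,t}\nu(z_j)+b^{(h)}_{K,t}\big\rangle
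\]
over the tokens $j$ \emph{visible} to $i$. These are the tokens $j\le i$ for causal attention, and all tokens of the prompt for full attention. The FFN $\phi_t:\R^d\to\R^d$ is any locally Lipschitz map. The centered, affine LayerNorm is covered as well, see Section~\ref{sec:LN} of the Supplementary Materials.

All these quantities are frozen, and they may vary with $t$ or be shared. The only control inputs are the \emph{edits} $\Delta_t\in\R^{d\times d}$. The \emph{output} of a prompt is the direction $z_n(T)/\|z_n(T)\|$ of its last token.

Consider $N$ distinct prompts, possibly of different lengths, and let $1\le r\le d$. We call the prompts \emph{steerable with rank $r$} if for all unit vectors $\omega_1,\dots,\omega_N$ there are edits $\Delta_1,\dots,\Delta_T$ of rank at most $r$, the same for all prompts, under which the $p$-th prompt has output $\omega_p$ for every $p$.

\subsection{Steering each prompt to its own direction}

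Let $\cN$ be the set of distinct nonempty prefixes of the prompts in the causal case, and the set of prompts in the full case. We call its elements \emph{nodes}. The first-layer vectors $y_j(1)$ do not depend on the edits. For a node $i$, let $\bar y_i$ be the average of $y_j(1)$ over the tokens of $i$.

\begin{assumption}\label{ass:V}
The value matrices $F_{V,t}$ are invertible.
\end{assumption}

\begin{assumption}\label{ass:prompts}
The vectors $\bar y_i$, $i\in\cN$, are pairwise distinct, and all $y_j(1)$ are nonzero. Moreover, at least one of the following holds:
\begin{enumerate}
\item[(a)] $b_{V,2}\neq0$ and $d/H\ge2$;
\item[(b)] the vectors $y_j(1)$ of all prompts lie in a common open half-space $\{y:\ip wy>0\}$.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass:V} is the one used for steering in \cite{LA}. Assumption~\ref{ass:prompts} asks that the first layer does not confuse two nodes, and that something breaks the symmetry $z\mapsto-z$. Conditions of this kind are needed. The prompts $(z)$ and $(z,z)$ always have the same output, and in a model without biases and FFN the prompts $(z)$ and $(-z)$ always have opposite outputs. Both assumptions hold for almost all weights (Proposition~\ref{prop:generic}).

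\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:model}, with causal or full attention, and $N$ prompts. Suppose that Assumptions~\ref{ass:V} and~\ref{ass:prompts} hold, and let $k=\min\{r,N,\lfloor(d-1)/2\rfloor\}$. If
\begin{equation}\label{eq:depth}
T\ \ge\ 10\left\lceil \frac Nk\right\rceil+15\lceil\log_2k\rceil+8,
\end{equation}
then the prompts are steerable with rank $r$.
\end{theorem}

The proof is in Section~\ref{sec:proof} of the Supplementary Materials. Neither the lengths of the prompts nor the size of the frozen weights appear in \eqref{eq:depth}. The targets may coincide or be linearly dependent. In the causal case a prompt may be a prefix of another, so that a target can be assigned to every position of a text.

The mechanism can be outlined as follows. Suppose that the tokens are $z_j=s_je+\zeta_j$, where $e$ is a unit vector, $\zeta_j\perp e$, and the $s_j>0$ are large. After normalization they are close to the consensus point $e$, and $y_i$ reveals, to first order, the plain average of $\zeta_j/s_j$ over the visible tokens. A rank-one edit can make $s_j$ depend on the prompt, and the next layer then computes a quotient. With five layers we add such a quotient to the tokens and restore the $s_j$. If the numerator has $k$ coordinates in general position, the denominator has enough parameters to single out $k$ prompts. Hence $\lceil N/k\rceil$ quotients span all functions on the set of prompts. General position is created at the start, by doubling the number of useful coordinates $\lceil\log_2k\rceil$ times.

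\subsection{Optimality of the depth}

\begin{theorem}\label{thm:lower}
Consider the system \eqref{eq:model}.
\begin{enumerate}
\item[(i)] For any frozen weights and any $N$ prompts, if $Tr(2d-r)<N(d-1)$, then the $N$-tuples of outputs attainable with rank $r$ form a null set in $(\mathbb S^{d-1})^N$.
\item[(ii)] There are frozen weights and $N$ prompts satisfying Assumptions~\ref{ass:V} and~\ref{ass:prompts} which are not steerable, with any rank, when $T<\log_2\min\{N,d\}-1$.
\end{enumerate}
Consequently, the least depth $T^*$ from which on steerability with rank $r$ holds for all weights and all sets of $N$ prompts satisfying the two assumptions obeys
\[
\max\Big\{\frac N{3r},\ \log_2\min\{N,d\}-1\Big\}\ \le\ T^*\ \le\ \frac{40N}r+15\log_2\min\{N,d\}+33 .
\]
\end{theorem}

The proof is in Section~\ref{sec:rest}. Part (i) is a count of parameters, in which only the edited layers matter. It shows, for instance, that one rank-one edit cannot steer three prompts independently. Theorem~\ref{thm:main} says that this count is attained, up to a constant factor and the logarithmic term, by every nondegenerate transformer.

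\subsection{Post-norm layers: the power method as an obstruction}

The model analyzed in \cite{LA} has no biases and no FFN, and normalizes after the skip connection. With edits, it reads
\begin{equation}\label{eq:post}
x_i(t)=\frac{x_i(t-1)+(F_{O,t}+\Delta_t)y_i(t)}{\|x_i(t-1)+(F_{O,t}+\Delta_t)y_i(t)\|},\qquad
y_i(t)=\sum_{h}\bar F^{(h)}_{V,t}\sum_jA^{(h)}_{t,ij}x_j(t-1).
\end{equation}

\begin{proposition}\label{prop:post}
For the system \eqref{eq:post}, take $N\ge d+2$ prompts, each consisting of one or more copies of a single vector. For every $T$, and with no restriction on the rank of the edits, the attainable $N$-tuples of outputs form a null set.
\end{proposition}

On such prompts the analogy with the power method is exact: the whole transformer is one matrix followed by one normalization. In \eqref{eq:model} the skip connection retains the length of each token, and this is what allows the capacity to grow with depth.

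\section{Applications}

Consider a finite vocabulary with embeddings $a_w\in\R^d$, and positional embeddings $\pi_j\in\R^d$. A text $w_1\dots w_n$ gives the prompt $z_j(0)=a_{w_j}+\pi_j$.

\begin{proposition}\label{prop:generic}
Let $d/H\ge2$, and fix a maximal text length. For Lebesgue-almost all embeddings and attention weights, Assumptions~\ref{ass:V} and~\ref{ass:prompts} hold for every set of distinct texts. The same is true if the weights are shared across layers.
\end{proposition}

The proof, in Section~\ref{sec:rest}, is an analyticity argument of the kind used in \cite{Nik}. For a given trained model, the assumptions can be checked from the value weights and a forward pass through the first layer.

Take $\varepsilon=0$, so that the next-token distribution is a function of the output direction. Theorem~\ref{thm:main} then has the following consequences for almost every frozen model.
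\begin{itemize}
\item \emph{Selective editing.} Let $N_1$ texts be given new next-token distributions, among those that the output head can produce, and let $N_2$ other texts be protected. Low-rank edits can make all the changes while leaving the protected distributions exactly as they were, provided \eqref{eq:depth} holds with $N=N_1+N_2$.
\item \emph{Universality of rank one.} Let $N$ be the number of texts up to a given length. A single frozen layer, repeated $10N+8$ times with a rank-one edit at each repetition, reproduces on all these texts any other language model with the same token dimension and output head.
\item \emph{Capacity.} Once $T$ exceeds a constant multiple of $1+\log r$, the largest number of texts that can be steered with rank $r$ is of order $rT$, as long as that many texts exist. For $r=d$, training the output matrices alone stores of order $dT$ arbitrary vectors in $d^2T$ parameters.
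\end{itemize}

\section{Discussion}

The edit of \cite{LA} uses a large spectral gap to make the output forget the prompt. We have shown that edits of the same form, spread over several layers, can instead make the output depend on the prompt in any prescribed way. Rank and depth are interchangeable for this purpose: apart from a logarithmic start-up cost, only their product matters.

Consensus is usually regarded as a loss of expressivity. In our construction it is the reason why the frozen weights do not matter. Near consensus all heads of all layers perform the same averaging, so one sequence of operations works for every transformer. Since only the normalized tokens are brought together, the residual stream keeps the information that distinguishes the prompts.

\section{Limitations}

Theorem~\ref{thm:main} is a statement in exact arithmetic. The edits that we construct are very large, we give no bound on their norm or on the precision they require, and we make no claim about prompts outside the given set. We have not tested the construction numerically. The constants in \eqref{eq:depth} are not optimized and leave little room at the depth of current models. The lower bound concerns vector targets; prescribing only the most likely next token may take fewer layers. Positions enter through the embeddings, and rotary encodings are not covered because they make attention nonuniform at consensus. Finally, Proposition~\ref{prop:post} says nothing about post-norm models with biases or FFNs.

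\clearpage
\appendix
\begin{center}{\bf\LARGE Supplementary Materials}\end{center}

\section{Relation to the standard LayerNorm}\label{sec:LN}

The usual LayerNorm has the form $z\mapsto\Gamma\nu(Cz)+\beta$, where $C$ is the orthogonal projection onto the hyperplane $\mathbf 1^\perp$ and $\Gamma$ is diagonal. The gain $\Gamma$ and the shift $\beta$ can be absorbed into the query, key and value matrices, their biases, and the FFN. All sublayers see only $Cz$. Thus $Cz_i(t)$ obeys \eqref{eq:model} on $\mathbf 1^\perp$, with $F_{O,t}$, $b_{O,t}$, $\phi_t$ multiplied by $C$ and with $F_{V,t}$ restricted to $\mathbf 1^\perp$.

The proof below uses only a left inverse of $F_{V,t}$ and, in case (a) of Assumption~\ref{ass:prompts}, the fact that the value matrix of each head has rank at least two. If the absorbed value matrices are invertible, both properties survive the restriction, the second provided that $d/H\ge3$. For $d\ge4$, Theorem~\ref{thm:main} therefore holds for this normalization too, with targets in $\mathbf 1^\perp$ and with $d-1$ in place of $d$ in the definition of $k$.

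\section{Analysis of the edited dynamics}\label{sec:proof}

Theorem~\ref{thm:main} is proved through a series of lemmas. We first remove the frozen additive terms by scaling. We then show that five layers implement a simple operation, which we call a gate. Finally we show that few gates are needed to interpolate.

Fix the targets $\omega_1,\dots,\omega_N$. Since $2k+1\le d$, we can choose orthonormal vectors $e,u_1,\dots,u_k,v_1,\dots,v_k$. We require that:
\begin{enumerate}
\item[(F1)] $\ip{v_1}{\omega_p}\neq0$ for all $p$;
\item[(F2)] $\ip e{e+F_{V,t}^{-1}b_{V,t}}\neq0$ for all $t$;
\item[(F3)] $F_{V,2}u_1+b_{V,2}\ne0$, and in case (a) of Assumption~\ref{ass:prompts}, $b_{V,2}\notin\operatorname{span}\{\bar F^{(h)}_{V,2}u_1:h\le H\}$.
\end{enumerate}
Almost every choice has these properties. For the last one, take a head whose block of $b_{V,2}$ is nonzero. Its value matrix has rank $d/H\ge2$, so it maps $u_1$ to a multiple of that block only for $u_1$ in a proper subspace. Put $\cU=\operatorname{span}\{u_1,\dots,u_k\}$ and $\cV=\operatorname{span}\{v_1,\dots,v_k\}$.

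Indices $i,j$ run over the tokens of all prompts. Let $\bA$ be the uniform attention matrix, whose $i$-th row averages over the tokens visible to $i$. For vectors $\xi_j$ and nonzero scalars $\tau_j$ we write
\[
\bA(\xi/\tau)_i=\sum_j\bA_{ij}\,\xi_j/\tau_j .
\]

\subsection{Large edits}

Set $\Delta_t=\rho D_t$. The \emph{scale-free system} is
\begin{equation}\label{eq:free}
Z_i(1)=D_1y_i(1),\qquad Z_i(t)=Z_i(t-1)+D_tY_i(t)\quad(t\ge2),
\end{equation}
where $Y_i(t)$ is given by the first line of \eqref{eq:model} with $\nu(z_j(t-1))$ replaced by $Z_j(t-1)/\|Z_j(t-1)\|$, also in the scores.

\begin{lemma}\label{lem:scale}
Consider a compact set of sequences $(D_1,\dots,D_T)$ for which $Z_j(t)\neq0$ for all $j$ and all $t<T$. Then $z_i(T)/\rho\to Z_i(T)$ uniformly on this set as $\rho\to\infty$. If moreover $Z_i(T)\ne0$ on the set, then for large $\rho$ the vector $z_i(T)$ is a continuous function of $(D_1,\dots,D_T)$ there.
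\end{lemma}

\begin{proof}
Since $\|\nu\|\le1$, the terms $F_{O,t}y_i(t)$, $b_{O,t}$ and $\phi_t(\cdot)$ are bounded independently of the edits. Hence
\[
z_i(t)/\rho=z_i(t-1)/\rho+D_ty_i(t)+O(1/\rho),
\]
and the same holds with $\tilde z_i(t)$ on the left. This gives uniform convergence to $Z_i(1)$ at $t=1$. By compactness, the $Z_j(t)$ with $t<T$ are bounded away from zero. Uniform convergence at time $t-1$ therefore implies $\nu(z_j(t-1))\to Z_j(t-1)/\|Z_j(t-1)\|$ and $y_i(t)\to Y_i(t)$ uniformly, and the first claim follows by induction. For large $\rho$, all the arguments of $\nu$ that depend on the edits and influence $z_i(T)$ are nonzero. This gives continuity.
\end{proof}

\subsection{Layers near consensus}

\begin{lemma}\label{lem:expand}
Let $t\ge2$ and $E\in\R^{d\times d}$. There is an edit $D_t$, linear in $E$ and of rank at most $\operatorname{rank}E$, with the following property. If $Z_j(t-1)=s_je+\zeta_j$, where the $\zeta_j\perp e$ are bounded and $s_*=\min_js_j\to\infty$, then
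\begin{equation}\label{eq:expand}
Z_i(t)=Z_i(t-1)+E\big(e+\bA(\zeta/s)_i+O(s_*^{-2})\big).
\end{equation}
The error term in parentheses does not depend on $E$, and its bound is uniform for $\zeta$ in bounded sets.
\end{lemma}

\begin{proof}
The normalized tokens are $x_j=e+\zeta_j/s_j+O(s_*^{-2})$. In each head, all scores are within $O(1/s_*)$ of their common value at the consensus point $e$. Hence $A^{(h)}_{t,ij}=\bA_{ij}+O(1/s_*)$. The rows of an attention matrix sum to one, so
\[
\sum_jA^{(h)}_{t,ij}x_j=e+\sum_jA^{(h)}_{t,ij}(x_j-e)=e+\bA(\zeta/s)_i+O(s_*^{-2})
\]
for every $h$. Summing over the heads gives
\[
F_{V,t}^{-1}Y_i(t)=e+F_{V,t}^{-1}b_{V,t}+\bA(\zeta/s)_i+O(s_*^{-2}).
\]
By (F2), there is a linear map $K_t$ which is the identity on $e^\perp$ and sends $e+F_{V,t}^{-1}b_{V,t}$ to $e$. Take $D_t=EK_tF_{V,t}^{-1}$.
\end{proof}

Let $\cS\subset e^\perp$ be a subspace of dimension at most $k$. Take $b\in\cS$, $c\in\R$, and a matrix $W$ which vanishes on $\cS^\perp$ and has range in $\cS^\perp$. The \emph{gate} with these data is the map
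\begin{equation}\label{eq:gate}
G(\xi)_i=\xi_i+W\bA(\xi/\tau)_i,\qquad \tau_j=c+\ip b{(\bA\xi)_j},
\end{equation}
defined on the open set of configurations $\xi$ for which all $\tau_j>0$. We say that it \emph{reads} $\cS$ and \emph{writes} in the range of $W$. The added term depends only on the $\cS$-component of $\xi$, which the gate does not change. Hence the gate with $-W$ in place of $W$ is the inverse of $G$.

\begin{lemma}\label{lem:gate}
For each gate $G$ and each large $L$, any five consecutive layers of \eqref{eq:free} after the first admit edits of rank at most $k$ which take $Z_i=L^5e+\xi_i$ to
\[
L^5e+G(\xi)_i+O(1/L).
\]
The edits do not depend on $\xi$ and are continuous in $W$. The error is uniform for $W$ bounded and $\xi$ in compact subsets of the domain of $G$. No token vanishes along the way.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:expand} successively with
\begin{gather*}
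E_1=e\big((cL^2-L^5)e+L^7b\big)^T,\qquad E_2=L^2W,\qquad E_3=L^3ee^T,\\
E_4=(L^5-L^3)ee^T,\qquad E_5=-e\big(cL^2e+L^7b\big)^T .
\end{gather*}
The matrix $E_2$ has rank at most $\dim\cS\le k$, and the others have rank at most one. All ranges lie in $\cS^\perp$, so the $\cS$-component of each token is exactly that of $\xi$ throughout. In particular $\ip b{\zeta_j}=\ip b{\xi_j}$ and $W\zeta_j=W\xi_j$ at every step. We compute the five increments from \eqref{eq:expand}.

\emph{Step 1.} Here $s_j=L^5+O(1)$, so $L^7/s_j=L^2+O(L^{-3})$, and the error term contributes $O(L^7L^{-10})$. The increment is $(L^2\tau_i-L^5+O(L^{-3}))\,e$.

\emph{Step 2.} Now $s_j=L^2\tau_j+O(1)$ with $\tau_j$ bounded away from zero, so $L^2/s_j=1/\tau_j+O(L^{-2})$. Since $We=0$, the increment is $W\bA(\xi/\tau)_i+O(L^{-2})$. In particular, $\zeta$ remains bounded.

\emph{Step 3.} The $s_j$ are still of order $L^2$, and $e^T\bA(\zeta/s)_i=0$. The increment is $(L^3+O(L^3L^{-4}))\,e$.

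\emph{Step 4.} The $s_j$ are of order $L^3$. The increment is $(L^5-L^3+O(L^5L^{-6}))\,e$.

\emph{Step 5.} Now $s_j=L^5+O(L^2)$, so $L^7/s_j=L^2+O(L^{-1})$. The increment is $-(L^2\tau_i+O(L^{-1}))\,e$.

The increments sum to $W\bA(\xi/\tau)_i+O(1/L)$. The $e$-component of every token is positive at each step.
\end{proof}

\begin{lemma}\label{lem:start}
There are $w\in\R^d$ and $\kappa\in\R$ such that the numbers $\ip w{\bar y_i}$, $i\in\cN$, are distinct, the numbers $\ip w{y_j(1)}+\kappa$ are positive, and for every $L$ two rank-one edits give $Z_j(1)\neq0$ and
\[
Z_j(2)=L^5e+\xi^0_j,\qquad \xi^0_j=\big(\ip w{y_j(1)}+\kappa\big)u_1 .
\]
\end{lemma}

\begin{proof}
For $w$ outside finitely many hyperplanes, the $\ip w{\bar y_i}$ are distinct and the $\ip w{y_j(1)}$ are nonzero. In case (b) of Assumption~\ref{ass:prompts}, choose such a $w$ in the nonempty open cone where all $\ip w{y_j(1)}$ are positive. Take $\kappa$ large and $D_1=u_1w^T$.

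Each normalized token entering the second layer is then $\pm u_1$. In case (a), $Y_j(2)\in b_{V,2}+\operatorname{span}\{\bar F^{(h)}_{V,2}u_1:h\le H\}$. In case (b) all signs are positive, and $Y_j(2)=F_{V,2}u_1+b_{V,2}$. In both cases (F3) provides a vector $\ell$ with $\ip\ell{Y_j(2)}=1$ for all $j$. Take $D_2=(L^5e+\kappa u_1)\ell^T$.
\end{proof}

\subsection{Interpolation by gates}

We now regard a configuration $\xi$ as a function on the set of nodes $\cN$.

For causal attention, the state of a token depends only on the prefix that ends with it, so tokens are identified with nodes. If the nodes are ordered by nondecreasing length, $\bA$ becomes a lower triangular matrix on $\cN$ with positive diagonal.

For full attention, $\tau$ in \eqref{eq:gate} is constant on each prompt. A gate therefore adds the same vector to all tokens of a prompt, and the means of the prompts evolve by \eqref{eq:gate} with $\bA$ replaced by the identity. In this case we let $\xi$ denote the means, and we put $\bA=I$.

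In both cases $\bA$ is \emph{lower triangular and invertible} on the ordered set $\cN$, and this is the only property needed in the next three lemmas. The prompts form a subset $\cP\subset\cN$ of size $N$.

Call a function $P:\cN\to\R^m$ \emph{$m$-generic} if
\begin{enumerate}
\item[(G1)] the vectors $P_i$ are linearly independent on every set of at most $m$ nodes;
\item[(G2)] the vectors $(1,(\bA P)_i)\in\R^{m+1}$ are linearly independent on every set of at most $m+1$ nodes.
\end{enumerate}
For $m=0$ both conditions hold trivially. By Lemma~\ref{lem:start}, the $u_1$-coordinate of $\xi^0$ is $1$-generic.

A \emph{denominator} for $P$ is a function $\tau_j=c+\ip b{(\bA P)_j}$ with $(b,c)\in\R^m\times\R$. Gates need positive denominators, but the existence of good ones can be tested with denominators of any sign, by the following observation.

\begin{remark}\label{rem:rational}
The minors considered below are rational functions of the gate parameters. If finitely many rational functions are not identically zero, they are simultaneously nonzero on a dense open set. The parameters with positive denominators form a nonempty open set. It thus suffices to verify each rank condition separately, at one value of the parameters for which the denominators have no zeros.
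\end{remark}

\begin{lemma}\label{lem:isolate}
Let $P$ be $m$-generic, and let $J\subset\cN$ have between $1$ and $m$ elements. There is a denominator $\tau^J$ such that
\[
\delta\,\bA\big(P/(\tau^J+\delta)\big)\longrightarrow\bA(\mathbf 1_JP)\qquad(\delta\to0).
\]
Moreover, let $W_0$ be a matrix such that the $W_0P_j$, $j\in J$, are independent, and let $B$ be $\bA$ or $\bA^2$. Then the vectors $B(\mathbf 1_JW_0P)_i$ are independent for $i\in J$, and vanish at all nodes $i$ that precede every node of $J$.
\end{lemma}

\begin{proof}
The denominators vanishing on $J$ form a vector space. By (G2), for each $j\notin J$ those that also vanish at $j$ form a proper subspace. So some denominator $\tau^J$ vanishes exactly on $J$, and $\delta/(\tau^J+\delta)\to\mathbf 1_J$. The second statement holds because $B$ is lower triangular and its principal submatrix on $J$ is invertible.
\end{proof}

\begin{lemma}\label{lem:extend}
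Let $P$ be $m$-generic, let $R$ be $l$-generic with $l\ge0$, let $1\le m'\le m$, and let $Q:\cN\to\R^{m'}$ be arbitrary. There are a positive denominator $\tau$ for $P$ and arbitrarily small matrices $W\in\R^{m'\times m}$ such that
\[
\big(R,\ Q+W\bA(P/\tau)\big)
\]
is $(l+m')$-generic.
\end{lemma}

\begin{proof}
By Remark~\ref{rem:rational}, it is enough to satisfy (G1) or (G2) on one nonempty set $J$ at a time. (Once one pair $(W,\tau)$ works, so does $(\lambda W,\tau)$ for all but finitely many $\lambda$.) Let $J_1$ consist of the last $\min\{m',|J|\}$ nodes of $J$, and let $J_2=J\setminus J_1$. Then $|J_2|\le l$ in the case of (G1), and $|J_2|\le l+1$ in the case of (G2).

By (G1) for $P$, there is $W_0\in\R^{m'\times m}$ for which the $W_0P_j$, $j\in J_1$, are independent. Take $\tau=\tau^{J_1}+\delta$ and $W=\mu\delta W_0$. As $\delta\to0$ and $\mu\to\infty$,
\[
\mu^{-1}\big(Q+W\bA(P/\tau)\big)\longrightarrow P^\circ:=\bA(\mathbf 1_{J_1}W_0P).
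\]
Independence is an open condition and is unaffected by rescaling coordinates, so it suffices to check it for $(R,P^\circ)$. By Lemma~\ref{lem:isolate}, both $P^\circ$ and $\bA P^\circ$ vanish on $J_2$ and are independent on $J_1$.

Consider a linear relation among the vectors $(R_i,P^\circ_i)$, $i\in J$. The last $m'$ coordinates force the coefficients on $J_1$ to vanish. The coefficients on $J_2$ then vanish by (G1) for $R$. The same argument applies to the vectors $(1,(\bA R)_i,(\bA P^\circ)_i)$, with (G2) for $R$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $P$ be $k$-generic and $q=\lceil N/k\rceil$. There are positive denominators $\tau^1,\dots,\tau^q$ for $P$ such that the $N\times qk$ matrix $M$ with rows
\[
\big(\bA(P/\tau^1)_p^T,\ \dots,\ \bA(P/\tau^q)_p^T\big),\qquad p\in\cP,
\]
has rank $N$.
\end{lemma}

\begin{proof}
Cut the ordered set $\cP$ into consecutive blocks $J_1,\dots,J_q$ of at most $k$ nodes, and take $\tau^a=\tau^{J_a}+\delta$. By Lemma~\ref{lem:isolate} with $W_0=I$, the matrix $\delta M$ converges as $\delta\to0$ to a block lower triangular matrix whose diagonal blocks have full row rank. So $M$ has rank $N$ for small $\delta\neq0$, and Remark~\ref{rem:rational} applies.
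\end{proof}

\begin{remark}\label{rem:write}
Suppose that the component $P$ of $\xi$ in a $k$-dimensional subspace $\cS\subset e^\perp$ is $k$-generic. Gates that read $\cS$ leave $P$ unchanged, so their effects add up. Given any $f:\cP\to\cS^\perp$, the pseudoinverse of $M$ provides matrices $W_1,\dots,W_q$ such that the function
\[
\operatorname{Ext}f:=\sum_{a=1}^qW_a\bA(P/\tau^a)
\]
equals $f$ on $\cP$. Thus $q$ gates add $\operatorname{Ext}f$ to $\xi$. The operator $\operatorname{Ext}$ is linear and acts on each coordinate of $f$ separately, in the same way. If $P$ is perturbed slightly and the parameters $(b,c)$ of the denominators are kept, the denominators stay positive, $M$ keeps rank $N$, and the $W_a$ are continuous in $(P,f)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $q=\lceil N/k\rceil$ and $m_0=\lceil\log_2k\rceil$. We construct a point $\theta^*=(\mu_p\omega_p)_{p\in\cP}$ with all $\mu_p>0$. For every $\theta$ in a ball around $\theta^*$, we also construct a sequence of $2q+3m_0+1$ gates, depending continuously on $\theta$, which starts from $\xi^0$ and brings the last token of each prompt $p$ to $\theta_p$. Superscripts $\cV$ and $\perp$ denote components in $\cV$ and in $\cV^\perp$.

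\medskip\noindent\emph{Phase 1: general position in $\cU$ ($m_0$ gates).}
Suppose that the coordinates of $\xi$ along $u_1,\dots,u_m$ form an $m$-generic function, as they do initially for $m=1$. If $m<k$, put $m'=\min\{m,k-m\}$. Apply Lemma~\ref{lem:extend} with $P=R$ equal to this function and $Q$ equal to the next $m'$ coordinates. It gives a gate that reads $\operatorname{span}\{u_1,\dots,u_m\}$, writes in $\operatorname{span}\{u_{m+1},\dots,u_{m+m'}\}$, and makes the first $m+m'$ coordinates generic. After $m_0$ such gates, the $\cU$-component $P$ is $k$-generic. The $\cV$-component is still zero.

\medskip\noindent\emph{Phase 2: writing the $\cV$-components ($q+1$ gates).}
Let $\operatorname{Ext}$ be the operator of Remark~\ref{rem:write} for $\cS=\cU$. Put $f_p=\ip{v_1}{\omega_p}$, which is nonzero by (F1). Apply Lemma~\ref{lem:extend} with $l=0$, $m'=1$ and $Q=\operatorname{Ext}f$. It gives a scalar function $g=W\bA(P/\tau)$ such that $\operatorname{Ext}f+g$ is $1$-generic and $|g_p|<|f_p|$ on $\cP$. Define
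\[
\mu_p=1+g_p/f_p>0,\qquad\theta_p^*=\mu_p\omega_p .
\]
Given $\theta$, use $q$ gates to add $\operatorname{Ext}(\theta^{\cV}-g|_{\cP}\,v_1)$, and one more gate to add $g\,v_1$. The $\cV$-component of $\xi$ now equals $\theta^{\cV}$ on $\cP$. For $\theta=\theta^*$ we have $\ip{v_1}{\theta_p^*}-g_p=f_p$, so the $v_1$-coordinate of $\xi$ is the $1$-generic function $\operatorname{Ext}f+g$.

\medskip\noindent\emph{Phase 3: general position in $\cV$ ($m_0$ gates).}
For $\theta=\theta^*$, repeat Phase 1 with $v_1,\dots,v_k$ in place of $u_1,\dots,u_k$. This is possible because $Q$ is arbitrary in Lemma~\ref{lem:extend}. The resulting gates read and write only inside $\cV$, and make the $\cV$-component $k$-generic. Use the same gates for all $\theta$ near $\theta^*$. Their denominators remain positive by continuity.

\medskip\noindent\emph{Phase 4: writing the remaining components ($q$ gates).}
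For full attention, the last token of prompt $p$ differs from the mean of that prompt by a fixed vector $\chi_p\in\operatorname{span}\{u_1\}\subset\cV^\perp$, which gates do not alter. For causal attention put $\chi_p=0$. By Remark~\ref{rem:write} with $\cS=\cV$, there are $q$ gates, continuous in $\theta$ near $\theta^*$, after which the $\cV^\perp$-component of $\xi_p$ is $\theta_p^\perp-\chi_p$ for all $p\in\cP$. They do not change the $\cV$-component.

\medskip\noindent\emph{Phase 5: undoing Phase 3 ($m_0$ gates).}
Apply the inverses of the gates of Phase 3 in reverse order. The $\cV$-component returns to its value at the end of Phase 2, and the $\cV^\perp$-component is unaffected. The last token of each prompt $p$ is now $\theta_p$.

\medskip
Fix a closed ball $\mathcal B$ of radius $\eta$ around $\theta^*$ on which the construction is valid, with $\eta<\frac12\min_p\mu_p$. We realize the gates in the scale-free system. Layers $1$ and $2$ are those of Lemma~\ref{lem:start}. Each gate takes five layers, by Lemma~\ref{lem:gate}. This uses
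\[
2+5(2q+3m_0+1)=10q+15m_0+7
\]
layers, which is at most $T-1$ by \eqref{eq:depth}. In the remaining layers before the last we take $D_t=0$. Gates are smooth on their open domains and $\mathcal B$ is compact, so the errors of Lemma~\ref{lem:gate} accumulate to $O(1/L)$, uniformly in $\theta\in\mathcal B$. In layer $T$ we apply Lemma~\ref{lem:expand} with $E=-L^5ee^T$, which adds $-(L^5+O(L^{-5}))e$ to every token. The last token of prompt $p$ thus ends at $\theta_p+O(1/L)$, and no token vanishes before layer $T$.

Fix $L$ so large that the total error in $(\R^d)^N$ is at most $\eta/2$. The edits $D_t$ have rank at most $k\le r$ and are continuous in $\theta$. Let $\Theta(\theta)\in(\R^d)^N$ list the last tokens of the prompts in the original system \eqref{eq:model} with $\Delta_t=\rho D_t$, divided by $\rho$. By Lemma~\ref{lem:scale}, for $\rho$ large $\Theta$ is continuous on $\mathcal B$ and $\|\Theta(\theta)-\theta\|\le\eta$ there.

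The map $\theta\mapsto\theta^*+\theta-\Theta(\theta)$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Theta(\theta)=\theta^*$. With the corresponding edits, the last token of prompt $p$ is exactly $\rho\mu_p\omega_p$, and its output is $\omega_p$. \qed

\section{Proofs of the remaining statements}\label{sec:rest}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) The $d\times d$ matrices of rank at most $r$ form a finite union of smooth manifolds of dimension at most $r(2d-r)$. Split the set of edit sequences for which the outputs are defined into finitely many pieces, according to which arguments of $\nu$ vanish. On each piece, the $N$-tuple of outputs is a locally Lipschitz function of the edits. The attainable set therefore has Hausdorff dimension at most $Tr(2d-r)$, whereas $(\mathbb S^{d-1})^N$ has dimension $N(d-1)$.

(ii) Let $F_{V,t}=I$, and let $F_{O,t}$, $\phi_t$ and all biases be zero. Take $N$ prompts of one token each, given by distinct unit vectors in an open half of a two-dimensional plane. Both assumptions hold, the second in case (b). Let $X(t)\in\R^{d\times N}$ have the tokens as columns. Then
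\[
X(t)=X(t-1)+\Delta_tX(t-1)\Lambda_t
\]
for a diagonal matrix $\Lambda_t$ of normalization factors. The rank at most doubles at each layer, so $\operatorname{rank}X(T)\le2^{T+1}$. Targets of rank $\min\{N,d\}$ thus require $2^{T+1}\ge\min\{N,d\}$.

For the final statement, (i) gives $T^*\ge N(d-1)/(2rd)\ge N/(3r)$. Since $\lfloor(d-1)/2\rfloor\ge d/4\ge r/4$, we have $\lceil N/k\rceil\le4N/r+1$. Also $\lceil\log_2k\rceil\le\log_2\min\{N,d\}+1$. Inserting both bounds in \eqref{eq:depth} gives the upper estimate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:post}]
If all tokens of a prompt equal $x$, then $y_i=F_{V,t}x$, and the tokens remain equal. The layer maps $x$ to the normalization of $M_tx$, where $M_t=I+(F_{O,t}+\Delta_t)F_{V,t}$. The output is therefore the normalization of $M_T\cdots M_1x$, with the same matrix for all prompts. Up to a positive factor, this matrix ranges in a sphere of dimension $d^2-1=(d+1)(d-1)$. The outputs depend smoothly on it wherever they are defined, and $d^2-1<N(d-1)$.
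\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The conditions $\det F_{V,t}\neq0$ and $b_{V,2}\neq0$ hold almost everywhere. The vectors $y_j(1)$ and $\bar y_i$ are real analytic in the embeddings and the first-layer weights, on the set where all $a_w+\pi_j\neq0$. This set is connected, being the complement of finitely many subspaces of codimension $d\ge3$. There are finitely many texts, so it suffices to show that each $y_j(1)$, and each difference $\bar y_i-\bar y_{i'}$ for distinct nodes, is not identically zero. For $y_j(1)$ this is clear from its dependence on $b_{V,1}$.

For the difference, set the query weights and $b_{V,1}$ to zero, and take $F_{V,1}=I$. For a node $i=w_1\dots w_n$, the vector $\bar y_i$ is then a combination of $\nu(a_{w_j}+\pi_j)$, $j\le n$, with fixed positive coefficients. Since $i\ne i'$, some pair $(w,j)$ of a word and a position occurs in exactly one of the two nodes. Choose embeddings for which $a_w+\pi_j=0$ and all other such sums are nonzero. Now move $\pi_j$ by $\pm\delta u$, where $u$ is a unit vector. If $\varepsilon=0$, the term belonging to $(w,j)$ equals $\pm u$, while all other terms change by $O(\delta)$. For small $\delta$, the difference is therefore nonzero for at least one of the two signs. If $\varepsilon>0$, multiply these embeddings by a large constant.

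Each condition involves the weights of only one layer, so the argument also applies when the weights are shared.
\end{proof}

\end{document}
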